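# Convex Reinforcement Learning with Known Costs and Random Affine Dynamics: The Action Dimension Returns to the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bellman-convex MDPs, uniform recovery of $Q^\star$ takes $\widetilde\Theta(\varepsilon^{-2-(d_s+d_a)/2})$ generative-model samples, while policy learning takes $\widetilde\Theta(\varepsilon^{-2-d_s/2})$ samples for every action dimension $d_a$. The lower bounds behind these rates hide information in the cost. We study the principal example of Bellman convexity, affine dynamics with exogenous noise, when the convex Lipschitz cost is known and only next states are observed. The spaces are cubes, the dynamics are nonexpansive, and the dimensions and discount factor are fixed. In this model, $Q^\star$ recovery has minimax accuracy exponent $1+(d_s+d_a)/2$. For $d_a\ge d_s$, policy learning has minimax exponent
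$$1+\frac{d_s}{2}+\frac{d_a}{d_s+d_a}.$$
The Bellman-convex policy rate can therefore be improved on this class, but the best possible gain in the exponent depends on $d_a$ and vanishes as $d_a\to\infty$. The policy exponent is $1+d_s/2$ when $d_s\ge 2d_a+2$, and also when $d_s\ge2$ and the cost contains a small fixed quadratic action penalty.

**Keywords.** Convex stochastic control, random coefficients, multilevel Monte Carlo, minimax lower bounds.

## 1 Introduction

Anonymous (2026) introduced Bellman convexity and proved a separation between two learning tasks. Recovering $Q^\star$ uniformly has accuracy exponent $2+(d_s+d_a)/2$. Learning a policy that is near-optimal at every state has exponent $2+d_s/2$, which does not involve the action dimension. The sufficient condition given there for Bellman convexity is a convex cost together with affine dynamics driven by exogenous noise.

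In the hard instances of that paper the state never moves, and the learner must estimate a noisy cost. In many control problems the designer specifies the cost, and the dynamics must be learned. Those instances do not show how far the rates can be improved in this case.

This problem is still nonparametric. The coefficients of the affine map have an arbitrary joint law, and each sample reveals a fresh map at only one point. We show that it has its own minimax exponents, and that the action dimension enters the exponent for policy learning.

| Task | Bellman-convex MDPs | Known cost, random affine dynamics |
|---|---|---|
| $Q^\star$ recovery | $2+\frac{d_s+d_a}{2}$ | $1+\frac{d_s+d_a}{2}$ |
| Policy, $d_a\ge d_s$ | $2+\frac{d_s}{2}$ | $1+\frac{d_s}{2}+\frac{d_a}{d_s+d_a}$ |
| Policy, $d_s\ge2d_a+2$ | $2+\frac{d_s}{2}$ | $1+\frac{d_s}{2}$ |

Each entry is a minimax exponent, with bounds that match up to logarithms. Under the assumptions of Section 2, we make three contributions.

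**A lower bound that depends on the action dimension.** We construct a jointly convex cost whose optimal policy has a nearly space-filling graph. We then hide a perturbation of the coefficient law at one point of this graph. For $d_a\ge d_s$, this gives the exponent in the table. Consequently, $2+d_s/2$ is the best policy exponent on this class that holds for all $d_a$.

**Matching upper bounds without common random numbers.** With $p=d_s+d_a$, any $M$ adaptively chosen Bellman expectations can be evaluated to accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-2}M^{1-2/p})$ independent transitions. This improves both Bellman-convex rates on our class in every dimension.

**Conditions that remove the action dependence.** The policy exponent is $1+d_s/2$ when $d_s\ge2d_a+2$, or when $d_s\ge2$ and the cost contains a small fixed quadratic action penalty. For general convex costs with $d_s/2-1<d_a<d_s$, we do not determine the exponent. There our bounds differ by less than $1/2$.

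## 2 Convex MDPs with Random Affine Dynamics

Fix $d_s,d_a\ge1$ and $\gamma\in(0,1)$. Let $\mathcal S=[-1,1]^{d_s}$, $\mathcal A=[-1,1]^{d_a}$, and $\mathcal X=\mathcal S\times\mathcal A$. Write $x=(s,a)$, $p=d_s+d_a$, and $L=(1-\gamma)^{-1}$. The norm $|\cdot|$ is Euclidean. The objective is to minimize expected discounted cost.

**Assumption 2.1 (Known convex cost).** *The cost $c:\mathcal X\to[0,1]$ is convex, $1$-Lipschitz, and given to the learner.*

**Assumption 2.2 (Random affine dynamics).** *There is an unknown law $\nu$ on pairs $(W,b)$ with $\|W\|_{\rm op}\le1$ and $W\mathcal X+b\subseteq\mathcal S$. A query at $x\in\mathcal X$ draws a fresh $(W,b)\sim\nu$ and returns only $S'=Wx+b$.*

Put $Pv(x)=\mathbb E\,v(Wx+b)$. If $v$ is convex and $L$-Lipschitz, then so are $c+\gamma Pv$ and its minimum over actions, because $1+\gamma L=L$. These MDPs are therefore Bellman-convex, and $V^\star$ and $Q^\star$ are convex and $L$-Lipschitz.

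Let $N_Q(\varepsilon)$ be the smallest budget with which an adaptive randomized algorithm achieves $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $2/3$ on every instance. Define $N_\pi(\varepsilon)$ in the same way for $\|V^{\widehat\pi}-V^\star\|_\infty\le\varepsilon$. The returned policy may be randomized, but makes no further queries. Let $N_\pi^\kappa(\varepsilon)$ be the policy complexity when $c-\frac\kappa2|a|^2$ is also jointly convex, for a known fixed $\kappa>0$.

Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on $d_s,d_a,\gamma$, and $\kappa$. The notation $\widetilde O$ also hides powers of logarithms, with powers that may depend on the dimensions. Appendix G shows that neither assumption alone improves the Bellman-convex policy exponent.

## 3 Minimax-Optimal $Q^\star$ Learning via Multilevel Evaluation

### 3.1 Multilevel Evaluation of Bellman Expectations

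If a function is analytic at a given length scale, its composition with a nonexpansive affine map is analytic at the same scale. Fine detail in $Pv$ must therefore come from fine detail in $v$. For Lipschitz $v$, this detail has small amplitude and is cheap to estimate.

Extend $v-v(0)$ to $\mathbb R^{d_s}$ by projection onto $\mathcal S$. Let $v^\sigma$ be its convolution with $N(0,\sigma^2I)$, and define the layers
$$\Delta_0=v^1,\qquad \Delta_\ell=v^{2^{-\ell}}-v^{2^{1-\ell}}\quad(\ell\ge1).$$
At level $\ell$, partition $\mathcal X$ into $2^{\ell p}$ equal cubes, assigning boundary points by a fixed rule.

**Algorithm 1** (Evaluation of $Pv$ at $x$; parameters are set in Section C.1).

1. For $\ell=0,\dots,J$, locate the level-$\ell$ cube containing $x$.
2. On the first visit to a cube, average samples of $\Delta_\ell(S')$ at each of its $k^p$ tensor Chebyshev nodes. Store the polynomial that interpolates these averages.
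3. Return $v(0)$ plus the sum of the $J+1$ stored polynomials at $x$.

Let $M_\ell(Z)$ be the number of level-$\ell$ cubes that meet a set $Z$.

**Lemma 3.1 (Multilevel evaluation).** *Assume 2.2, let $v$ be $L$-Lipschitz, and let $\tau,\delta\in(0,1/2)$. With probability at least $1-\delta$, all answers of Algorithm 1 have error at most $\tau$. Here $J=O(\log(1/\tau))$, and answering any adaptively chosen finite set $Z$ uses*
$$\widetilde O\Big(\tau^{-2}\sum_{\ell=0}^J4^{-\ell}M_\ell(Z)\Big)\le\widetilde O\big(\tau^{-2}|Z|^{1-2/p}\big)\tag{1}$$
*samples.*

### 3.2 Envelope Value Iteration

We combine this evaluator with the proximal anchors and envelopes of Anonymous (2026). Let $f$ be convex and $L$-Lipschitz on $\mathcal X$. Write $x=(z,y)$, where $z$ consists of the first $m$ coordinates and $m\in\{d_s,p\}$. For a center $u\in U=[-1-L,1+L]^m$, set
$$\Psi_u(x)=f(x)+\tfrac12|z-u|^2,\qquad G_u=\Psi_u-\min_{\mathcal X}\Psi_u.$$
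An *$\eta$-anchor* for $u$ is a point $x_u=(z_u,y_u)$ with $G_u(x_u)\le\eta$, together with a label $t_u\in[f(x_u),f(x_u)+\eta]$. Given anchors for a finite $\sqrt\eta$-net of $U$, define
$$E(z)=\min_\lambda\Big\{\sum_u\lambda_ut_u+L\Big|z-\sum_u\lambda_uz_u\Big|\Big\},\qquad \widehat y(z)=\sum_u\lambda_u(z)\,y_u.\tag{2}$$
The minimum is over probability vectors, and $\lambda(z)$ is the minimizer of least norm.

**Algorithm 2** (Envelope value iteration).

1. Set $v_0=0$, and let $T$ be the least integer with $\gamma^T\le\eta$.
2. For $i=0,\dots,T$, find $\eta$-anchors for $f_i=c+\gamma Pv_i$ with $m=d_s$, using a fresh copy of Algorithm 1. Set $v_{i+1}=E$.
3. For policy learning, return $\widehat\pi=\widehat y$ from round $T$.
4. For $Q^\star$ recovery, return the envelope of $f_T$ built with $m=p$.

### 3.3 Sample Complexity Guarantees

**Theorem 3.2 (Upper bound for $Q^\star$).** *Under Assumptions 2.1 and 2.2, $N_Q(\varepsilon)=\widetilde O(\varepsilon^{-1-p/2})$.*

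**Theorem 3.3 (Lower bound for $Q^\star$).** *Under Assumptions 2.1 and 2.2, $N_Q(\varepsilon)\gtrsim\varepsilon^{-1-p/2}$ for all sufficiently small $\varepsilon$.*

**Discussion.** The Bellman-convex rate improves by exactly one power of $\varepsilon$, up to logarithms. With one state and one action coordinate, the complexity is $\widetilde\Theta(\varepsilon^{-2})$ even though the coefficient law is nonparametric. The proofs are in Appendices C and D.

## 4 Policy Learning and the Action Dimension

### 4.1 The Geometry of the Anchors

A policy needs only $O(\varepsilon^{-d_s/2})$ anchors. By (1), their sampling cost depends on how widely they spread through $\mathcal X$. If they lie on a Lipschitz surface of dimension $d_s$, nearby anchors share most of their samples.

Joint convexity does not force such a surface. When the curvature in the action is $h^2$, the optimal action can move a constant distance while the state moves by $h$. Additional action coordinates then give the anchors more room to separate.

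### 4.2 Sample Complexity Guarantees

**Theorem 4.1 (Policy upper bounds).** *Under Assumptions 2.1 and 2.2:*

- *(a) For all $d_s,d_a\ge1$, $N_\pi(\varepsilon)=\widetilde O(\varepsilon^{-1-d_s/2-d_a/p})$.*
- *(b) If $d_s\ge2$, then $N_\pi^\kappa(\varepsilon)=\widetilde O(\varepsilon^{-1-d_s/2})$ for every fixed $\kappa>0$.*
- *(c) If $d_s\ge2d_a+2$, then $N_\pi(\varepsilon)=\widetilde O(\varepsilon^{-1-d_s/2})$.*

**Theorem 4.2 (Policy lower bounds).** *Under Assumptions 2.1 and 2.2, the following hold for all sufficiently small $\varepsilon$.*

- *(a) If $d_a\ge d_s$, then $N_\pi(\varepsilon)\gtrsim\varepsilon^{-1-d_s/2-d_a/p}$.*
- *(b) There is $\kappa_0(d_s,d_a)>0$ such that $N_\pi(\varepsilon)\ge N_\pi^\kappa(\varepsilon)\gtrsim\varepsilon^{-1-d_s/2}$ for all $0<\kappa\le\kappa_0$.*
- *(c) If $d_a<d_s$, then $N_\pi(\varepsilon)\gtrsim\varepsilon^{-(p+6)/4}$.*

**Discussion.** For a scalar state, the minimax exponents at $d_a=1,2,3,\dots$ are $2,\ 13/6,\ 9/4,\dots$, increasing to the Bellman-convex exponent $5/2$. Theorem 4.2(c) shows that the exponent already exceeds $1+d_s/2$ at $d_a=d_s-1$. The hard costs in Theorem 4.2(a) and (c) depend on $\varepsilon$ and are disclosed to the learner. The proofs are in Appendices E and F.

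## 5 Conclusion

With a known convex cost and nonexpansive random affine dynamics, both Bellman-convex rates can be improved. The optimal gain in the exponent is $1$ for $Q^\star$ recovery. For policy learning with $d_a\ge d_s$, it is $d_s/(d_s+d_a)$. The exact policy exponent for general convex costs with $d_s/2-1<d_a<d_s$ remains open. We have not optimized the dependence on the discount factor or the dimension-dependent constants.

## A Appendix Roadmap

| Appendix | Content |
|---|---|
| B | Earlier work and borrowed ideas |
| C, D | Upper and lower bounds for $Q^\star$, followed by their supporting lemmas |
| E, F | Upper and lower bounds for policy learning |
| G | The role of the two assumptions |

## B Literature Review

**Continuous MDPs.** The closest work is Anonymous (2026), whose upper bounds are the best we know of for our class. Its anchors, envelopes, and action extraction are used here, and Lemma C.2 is a version of its Lemmas C.5 and E.2. Maran et al. (2024) obtain optimal rates under Bellman smoothness. Belomestny (2026) determines exponents for known rewards, finitely many actions, and a single starting state under regularity conditions on the kernel. Our targets can be nonsmooth, and our guarantees hold at all states.

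**Observed exogenous noise.** When the noise is sampled directly and its effect on the state is known, accuracy exponent $2$ is attainable (Shapiro and Cheng, 2021; Pla et al., 2026). Our lower bounds show that this generally fails when only next states are observed.

**Multilevel and shared sampling.** Combining coarse and fine interpolants with different sample sizes goes back to work on parametric integration (Heinrich and Sindambiwe, 1999). There, one random input is evaluated at several parameter values. Our oracle forbids this, so we decompose the test function instead. The factor $|Z|^{1-2/p}$ is familiar from bounds on squared edge lengths in geometric graphs (Bern and Eppstein, 1993). The shared random ordering in Appendix E adapts the idea of min-wise sampling (Broder, 1997).

**Random coefficients.** The connection between random coefficients and the Radon transform is classical (Beran et al., 1996). That literature mainly estimates the coefficient density (Holzmann and Meister, 2019). Lemma 3.1 is related to the tomographic principle that low detector frequencies need few viewing angles (Natterer, 1986). Our testing step is the standard adaptive change of measure (Kaufmann et al., 2016).

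## C Proof of Theorem 3.2

We use two deterministic lemmas, proved after the main argument.

**Lemma C.1 (Inexact search).** *Let $\varphi$ be convex and $O(1)$-Lipschitz on a box in $[-1,1]^q$. Given values of $\varphi$ with error at most $\tau$, nested ternary search uses $O(\log^q(1/\tau))$ evaluations. The smallest value it observes is within $3^q\tau$ of $\min\varphi$, and the corresponding point is $(3^q+1)\tau$-optimal.*

**Lemma C.2 (Envelope recovery).** *In the setting of Section 3.2, for all $u,u'\in U$,*
$$G_{u'}\le2G_u+|u-u'|^2.\tag{3}$$
*The function $E$ is always convex and $L$-Lipschitz. If every center in the net has an $\eta$-anchor, then*
$$\min_yf(z,y)\le f(z,\widehat y(z))\le E(z)\le\min_yf(z,y)+4\eta.$$

**Step 1: Find the anchors.** Run Algorithm 1 with $\tau=\eta/3^{p+1}$. Apply Lemma C.1 to $\Psi_u$ for each of the $O(\eta^{-m/2})$ centers. Label each resulting point by its estimated $f$-value plus $\tau$. When the evaluator succeeds, these are $\eta$-anchors. By (1), the sample cost is
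$$\widetilde O\big(\eta^{-2-(m/2)(1-2/p)}\big).\tag{4}$$

**Step 2: Control the iteration error.** Every $v_i$ is convex and $L$-Lipschitz, so Lemma 3.1 applies conditionally on earlier rounds. Choose failure probabilities that sum to at most $1/6$. If all evaluators succeed, Lemma C.2 and Bellman contraction give
$$\|v_{i+1}-V^\star\|_\infty\le\gamma\|v_i-V^\star\|_\infty+4\eta.$$
Since $\|V^\star\|_\infty\le L$ and $\gamma^T\le\eta$,
$$\|f_T-Q^\star\|_\infty\le\|v_T-V^\star\|_\infty\le5L\eta.\tag{5}$$
The final envelope with $m=p$ is thus within $9L\eta$ of $Q^\star$.

**Step 3: Add the costs.** Take $\eta=\varepsilon/(9L)$. There are $O(\log(1/\varepsilon))$ updates. The bound (4) is largest at $m=p$, where it equals $\widetilde O(\eta^{-1-p/2})$. ∎

### C.1 Proof of Lemma 3.1

**Step 1: Bound the layers.** The extension of $v-v(0)$ is $L$-Lipschitz and bounded by $B=L\sqrt{d_s}$. Coupling the convolutions through one standard Gaussian vector gives $\|\Delta_\ell\|_\infty\le B2^{-\ell}$. It also shows that $v(0)+\sum_{\ell\le J}\Delta_\ell$ is within $B2^{-J}$ of $v$ on $\mathcal S$. Let $J$ be the least integer with $B2^{-J}\le\tau/3$.

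**Step 2: Bound the interpolation error.** Differentiating the Gaussian density $k$ times in a unit direction $e$ multiplies it by $\pm\sigma^{-k}$ times a Hermite polynomial with second moment $k!$. Hence $|\partial_e^kv^\sigma|\le B\sqrt{k!}\,\sigma^{-k}$. Every column of $W$ has norm at most one, so for each coordinate $i$,
$$|\partial_i^kP\Delta_\ell|\le2B\sqrt{k!}\,2^{\ell k}.$$
Interpolation at $k$ Chebyshev nodes on an interval of half-length $2^{-\ell}$ therefore has error at most
$$\frac{2^{1-k}2^{-\ell k}}{k!}\cdot2B\sqrt{k!}\,2^{\ell k}\le4B2^{-k}.$$
The one-dimensional interpolation operator has sup-norm at most $2k$. Telescoping over coordinates bounds the tensor interpolation error by $4Bp(2k)^p2^{-k}$. Some $k=O(\log(1/\tau))$ makes this at most $\tau/(3(J+1))$.

**Step 3: Bound the sampling error.** For the analysis, draw samples in advance at every node of every cube. There are polynomially many nodes in $1/\tau$. By Hoeffding's inequality, $\widetilde O(1+4^{-\ell}\tau^{-2})$ samples per level-$\ell$ node make all node errors at most
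$$\frac{\tau}{3(J+1)(2k)^p}$$
with probability at least $1-\delta$. On this event the total error is at most $\tau$ throughout $\mathcal X$. Algorithm 1 reveals only the part of this table that it needs, so adaptivity does not affect the guarantee.

**Step 4: Count the revealed samples.** Since $2^{-J}\asymp\tau$, a visited level-$\ell$ cube costs $\widetilde O(4^{-\ell}\tau^{-2})$. Finally, $p\ge2$ gives
$$M_\ell(Z)\le\min\{2^{\ell p},|Z|\}\le4^\ell|Z|^{1-2/p}.$$
This proves (1). ∎

### C.2 Proof of Lemma C.1

For $q=1$, evaluate the two trisection points of the current interval. Discard the outer third next to the larger observed value. By convexity, every discarded point has true value at least that of the adjacent trisection point minus $2\tau$.

After $O(\log(1/\tau))$ steps, $\varphi$ varies by at most $\tau$ on the remaining interval, which contains an evaluated point. Some evaluated point is therefore $2\tau$-optimal, and the smallest observation is within $3\tau$ of the minimum.

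For $q>1$, apply this search to the partial minimum over the last $q-1$ coordinates. That function is convex and Lipschitz, and induction supplies its values within $3^{q-1}\tau$. Passing from the smallest observation to the true value at that point adds at most $\tau$. ∎

### C.3 Proof of Lemma C.2

Let $z^\ast$ be the $z$-component of a minimizer of $\Psi_u$. Since $\Psi_u-\frac12|z|^2$ is convex, $G_u(x)\ge\frac12|z-z^\ast|^2$. Up to an additive constant, $\Psi_{u'}$ equals $G_u+\langle z-z^\ast,u-u'\rangle$. This expression lies between $-\frac12|u-u'|^2$ and $2G_u+\frac12|u-u'|^2$, which proves (3).

The objective in (2) is jointly convex in $(z,\lambda)$ and $L$-Lipschitz in $z$, so $E$ is convex and $L$-Lipschitz. Jensen's inequality and the Lipschitz bound on $f$ give $f(z,\widehat y(z))\le E(z)$.

For the last inequality, the minimax theorem gives
$$E(z)=\max_{|\xi|\le L}\Big\{\langle\xi,z\rangle+\min_u\big(t_u-\langle\xi,z_u\rangle\big)\Big\}.$$
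Fix $\xi$. Let $(z_\xi,y_\xi)$ minimize $f(x)-\langle\xi,z\rangle$ over $\mathcal X$, with minimum $\mu$, and put $u'=z_\xi+\xi\in U$. Then
$$G_{u'}(x)=f(x)-\langle\xi,z\rangle-\mu+\tfrac12|z-z_\xi|^2.$$
Choose a net center $u$ within $\sqrt\eta$ of $u'$. By (3), $G_{u'}(x_u)\le3\eta$, and hence $t_u-\langle\xi,z_u\rangle\le\mu+4\eta$. The claim follows because $\langle\xi,z\rangle+\mu\le\min_yf(z,y)$. ∎

## D Proof of Theorem 3.3

All our lower bounds use the following family. It prescribes an approximately optimal policy $\Gamma$ and changes $Q^\star$ near one hidden point.

**Lemma D.1 (Hidden perturbations).** *Fix $C_0\ge1$. Let $0<h\le1$ and $0<r\le1/16$. Let $\Gamma:\mathcal S\to[-\frac12,\frac12]^{d_a}$ be smooth, vanish when $s_1\le1/4$, and have first and second unit-directional derivatives of norm at most $C_0h^{-2}$.*

*There are a cost $c$, a law $\nu_0$, and a law $\nu_\circ$ for each $x^\circ\in\mathcal X$ with $s_1^\circ\ge1/2$, all satisfying Assumptions 2.1 and 2.2, with the following properties. Write $z=(x-x^\circ)/r$.*

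1. *For some function $q$ of the state,*
$$Q_0^\star(s,a)=q(s)+\alpha h^2\{|a-\Gamma(s)|^2+R(s,a)\},$$
*where $R$ is convex, $|\nabla R|\le1/4$, and $\nabla R$ is $1/4$-Lipschitz.*
2. *Uniformly on $\mathcal X$,*
$$Q_\circ^\star(x)-Q_0^\star(x)=\alpha h^2r^2\{\phi(z)+O(r)\}.$$
3. *Uniformly on $\mathcal X$,*
$$\mathrm{KL}\big(P_0(\cdot\mid x)\,\|\,P_\circ(\cdot\mid x)\big)\lesssim h^4r^2(1+|z|)^{-p-1}.$$

*Here $\alpha>0$, and $\phi:\mathbb R^p\to\mathbb R$ is smooth with $\partial_p\phi(0)\ne0$. These objects and the implied constants depend only on $C_0,d_s,d_a,\gamma$.*

**Step 1: Establish a testing bound.** Choose $n$ admissible hidden points $x^1,\dots,x^n$ at pairwise distance at least $r/3$. Suppose that, for each $j$, no output is $\varepsilon$-correct for both instance $0$ and instance $j$.

Let $\mathbb P_j$ be the transcript law, under instance $j$, of a successful algorithm with budget $N$. Its output is correct for instance $0$ with probability at least $2/3$ under $\mathbb P_0$ and at most $1/3$ under $\mathbb P_j$. Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\frac13\log2$.

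By separation and volume comparison, $\sum_j(1+|x-x^j|/r)^{-p-1}\lesssim1$ for every $x$. The chain rule for KL divergence and property 3 now give
$$n\lesssim\sum_{j=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim Nh^4r^2.\tag{6}$$

**Step 2: Apply it to $Q^\star$.** Take $h=1$ and $\Gamma=0$. Use the $n\asymp r^{-p}$ points of $r\mathbb Z^p\cap[\frac12,\frac34]^p$. Fix $z_\ast$ with $\phi(z_\ast)\ne0$. For small $r$, evaluating property 2 at $x^j+rz_\ast\in\mathcal X$ shows that $\|Q_j^\star-Q_0^\star\|_\infty\gtrsim r^2$.

Choose $r$ to be a sufficiently large constant times $\sqrt\varepsilon$, so that this distance exceeds $2\varepsilon$. Then (6) gives $N\gtrsim r^{-p-2}\asymp\varepsilon^{-1-p/2}$. ∎

### D.1 Proof of Lemma D.1

**Step 1: Define the cost.** Set
$$c(s,a)=\alpha\{|s_1|+\lambda|s|^2+h^2|a-\Gamma(s)|^2\},\qquad\lambda=2C_0\sqrt{d_a}.\tag{7}$$
The second derivative of $h^2|a-\Gamma(s)|^2$ in a direction $(e,e')$ is
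$$2h^2|e'-D\Gamma e|^2-2h^2\langle a-\Gamma,D^2\Gamma[e,e]\rangle\ge-3C_0\sqrt{d_a}\,|e|^2.$$
Hence $c$ is jointly convex. The expression in braces in (7) has bounded range and Lipschitz constant, uniformly in $h$ and $\Gamma$. A small $\alpha\in(0,1]$, depending only on $C_0,d_s,d_a$, gives Assumption 2.1.

**Step 2: Define the baseline dynamics.** Every transition has the form
$$S'=(\langle w,x\rangle+b)e_1,$$
with scalar $b$. Let $\mathcal W\subset\mathbb R^p$ be the centered ball of radius $1/(16\sqrt p)$, and put $\theta=\alpha h^2/(4L)$. The law $\nu_0$ has two components:

- With probability $\theta$, the pair $(w,b)$ is uniform on $\mathcal W\times[-\frac18,\frac18]$.
- Otherwise $w=0$, and $b$ has density proportional to $(1+|b|/r)^{-2}$ on $[-\frac14,\frac14]$.

The second component puts constant mass within $r$ of the kink of the cost, where it will mask the perturbation. All next states lie in $I=\{ye_1:|y|\le1/4\}$, and Assumption 2.2 holds.

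**Step 3: Describe the baseline value.** Define
$$v(y)=V_0^\star(ye_1),\qquad\bar v(y)=4\int_{-1/8}^{1/8}v(y+b)\,db.$$
The function $\bar v$ is convex and $L$-Lipschitz. Its derivative $4\{v(y+\frac18)-v(y-\frac18)\}$ is $8L$-Lipschitz. The second component of $\nu_0$ does not depend on $x$, so the Bellman equation gives property 1 with
$$R(x)=\frac\gamma{4L}\,\mathbb E_{w\sim{\rm Unif}(\mathcal W)}\,\bar v(\langle w,x\rangle),\qquad q(s)=\text{const}+\alpha|s_1|+\alpha\lambda|s|^2.$$
By symmetry of $\mathcal W$, the convex function $R$ is even. Therefore $0\le R(x)-R(0)\le|x|^2/8$. Since $\Gamma=0$ on $I$, minimizing property 1 over actions yields
$$v(y)=v(0)+\alpha|y|+O(y^2),\qquad|y|\le1/4.\tag{8}$$

**Step 4: Perturb the coefficient law.** Fix $\Xi\in C_c^\infty(-1,1)$ with $\Xi^{(p+1)}(0)\ne0$, and let $\psi=\Xi^{(p+2)}$. Fix a smooth $\omega$, compactly supported in the interior of $\mathcal W$, with $\int w_p\,\omega(w)\,dw\ne0$. Scale $\omega$ so that $\|\omega\|_\infty\|\psi\|_\infty$ is at most the uniform density on $\mathcal W\times[-\frac18,\frac18]$. Define
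$$d\nu_\circ=d\nu_0+\theta\,\omega(w)\,\psi\Big(\frac{b+\langle w,x^\circ\rangle}{r}\Big)\,dw\,db.$$
The perturbation has total mass zero. It is supported where $|b|\le1/16+r\le1/8$, and its absolute value is dominated by the uniform component. Thus $\nu_\circ$ is a probability law satisfying Assumption 2.2.

At a query $x$, the density of $S_1'$ at $y$ changes by $\theta D(z,y/r)$, where
$$D(z,t)=\int\omega(w)\,\psi(t-\langle w,z\rangle)\,dw.$$
For $|z|\ge1$, integrate by parts $p+2$ times in $w$ along the direction $z/|z|$. Each integration contributes a factor $|z|^{-1}$. Together with the trivial bound for $|z|\le1$, this gives
$$|D(z,t)|\lesssim(1+|z|)^{-p-2}\,\mathbf 1\{|t|\le1+|z|\},\qquad\int D(z,t)\,dt=0.\tag{9}$$

**Step 5: Bound the information in one query.** The second component of $\nu_0$ is unchanged. The density of $S_1'$ under $\nu_\circ$ is therefore at least $(4r)^{-1}(1+|y|/r)^{-2}$ on $[-\frac14,\frac14]$. Bounding KL by $\chi^2$ and substituting $y=rt$ gives
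$$\mathrm{KL}\le4\theta^2r^2\int D(z,t)^2(1+|t|)^2\,dt\lesssim h^4r^2(1+|z|)^{-2p-1}.$$
This proves property 3.

**Step 6: Compute the effect on one Bellman update.** Since the distributional second derivative of $|t|$ is $2\delta_0$,
$$\Phi(z):=\int|t|\,D(z,t)\,dt=2\int\omega(w)\,\Xi^{(p)}(-\langle w,z\rangle)\,dw.$$
Thus $\Phi$ is smooth, and
$$\partial_p\Phi(0)=-2\,\Xi^{(p+1)}(0)\int w_p\,\omega(w)\,dw\ne0.$$
By (9), $|\Phi(z)|\lesssim(1+|z|)^{-p}$ and $\int t^2|D(z,t)|\,dt\lesssim1$. Using (8), we obtain
$$\mathcal E(x):=\gamma(P_\circ-P_0)V_0^\star(x)=\gamma\theta r\int v(rt)D(z,t)\,dt=\gamma\theta r^2\{\alpha\Phi(z)+O(r)\}.\tag{10}$$

**Step 7: Pass to the fixed point.** Subtracting the two Bellman equations gives
$$Q_\circ^\star-Q_0^\star=\mathcal E+\gamma P_\circ(V_\circ^\star-V_0^\star).$$
On $I\times\mathcal A$ we have $|z|\ge1/(4r)$, so $|\mathcal E|\lesssim\theta r^3$ there. Because all next states lie in $I$,
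$$\sup_I|V_\circ^\star-V_0^\star|\le\sup_{I\times\mathcal A}|\mathcal E|+\gamma\sup_I|V_\circ^\star-V_0^\star|.$$
It follows that $Q_\circ^\star-Q_0^\star=\mathcal E+O(\theta r^3)$ throughout $\mathcal X$. By (10), property 2 holds with $\phi=\gamma\alpha\Phi/(4L)$. ∎

## E Proof of Theorem 4.1

Part (a) follows from Appendix C. For parts (b) and (c), we arrange the evaluations so that they meet few cubes at every level.

**Step 1: Prove part (a).** Lemma C.2 and (5) imply
$$Q^\star(s,\widehat\pi(s))-V^\star(s)\le10L\eta+4\eta\le14L\eta.$$
Summing discounted gaps along a trajectory gives $\|V^{\widehat\pi}-V^\star\|_\infty\le14L^2\eta$. Take $\eta=\varepsilon/(14L^2)$ and $m=d_s$ in (4). The resulting exponent is
$$2+\frac{d_s}2-\frac{d_s}p=1+\frac{d_s}2+\frac{d_a}p.$$

For the other parts, it suffices to produce $4\eta$-anchors from an evaluation set $Z$ satisfying
$$\max_\ell4^{-\ell}M_\ell(Z)=\widetilde O(\eta^{1-d_s/2}).\tag{11}$$
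Indeed, (1) then gives cost $\widetilde O(\eta^{-1-d_s/2})$ per round, and the error analysis applies with $4\eta$ in place of $\eta$. Below we work on the event that the evaluator succeeds.

**Step 2: Prove part (b) by searching from coarse to fine.** Subdivide $U$ dyadically and identify each cell with its center. A level-$j$ cell has half-diagonal $r_j=(1+L)\sqrt{d_s}\,2^{-j}$. Stop at the first level $j_\ast$ with $r_{j_\ast}\le\sqrt\eta$. The leaves form a $\sqrt\eta$-net, and $\eta\le4r_j^2$ for all $j\le j_\ast$.

Under the hypothesis of (b), $\Psi_u$ is $\min\{1,\kappa\}$-strongly convex. Find an $\eta$-anchor at the root by Lemma C.1. If $u$ is a level-$j$ cell and $\widehat x$ is its parent's anchor, then (3) gives $G_u(\widehat x)\le9r_j^2$. The minimizer of $\Psi_u$ thus lies within $O(r_j)$ of $\widehat x$. Find the next anchor by searching only a box of this size around $\widehat x$, intersected with $\mathcal X$.

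Fix $\ell\le j_\ast$. Cells at levels up to $\ell$ make $\widetilde O(2^{\ell d_s})$ evaluations. The search radii decrease geometrically, so every deeper evaluation lies within $O(2^{-\ell})$ of the anchor of its level-$\ell$ ancestor. For $\ell>j_\ast$, bound $M_\ell(Z)$ by $|Z|$. In both cases,
$$M_\ell(Z)=\widetilde O\big(2^{d_s\min\{\ell,j_\ast\}}\big).$$
Since $d_s\ge2$ and $2^{j_\ast}\asymp\eta^{-1/2}$, this proves (11).

**Step 3: Draw shared candidate actions for part (c).** Define $H_u(a)=\min_sG_u(s,a)$. This function is convex and $L$-Lipschitz, has minimum zero, and inherits (3). Draw one independent uniform sequence of actions for use at all cells, and set
$$n_j=\big\lceil\Lambda\,(69r_j^2/\eta)^{d_a}\big\rceil,$$
where $\Lambda$ is a sufficiently large constant times $\log(1/\eta)$.

For a leaf $u'$, let $a(u')$ be the first term of the sequence with $H_{u'}\le\eta$. By convexity, $\{H_{u'}\le\eta\}$ contains a copy of $\{H_{u'}\le69r_j^2\}$ scaled by $\eta/(69r_j^2)$. Hence the following holds except with probability $e^{-\Lambda}$:
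$$a(u')\text{ is among the first }n_j\text{ terms that lie in }\{H_{u'}\le69r_j^2\}.\tag{12}$$
A union bound gives (12) for all leaves, levels, and rounds with probability at least $5/6$.

**Step 4: Prune the candidates along the tree.** Give the root the first $n_0$ terms. This list contains every $a(u')$, because $H_{u'}\le2L\sqrt{d_a}\le69r_0^2$ on all of $\mathcal A$. At a level-$j$ cell $u$, proceed as follows.

1. For each inherited action $a$, minimize $\Psi_u(\cdot,a)$ to accuracy $\eta$, and record a score within $\eta$ of its minimum. This function is $1$-strongly convex. As in Step 2, a nonroot cell searches only within $O(r_j)$ of its parent's solution for the same action.
2. Discard actions whose scores exceed the best score by more than $17r_j^2$.
3. Keep the first $n_j$ survivors in the original order, and pass them to the children.

Suppose $u'$ is a leaf below $u$ and $a(u')$ is inherited by $u$. By (3), $H_u(a(u'))\le9r_j^2$. Its score exceeds the best by at most $9r_j^2+2\eta\le17r_j^2$, so it is not discarded.

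Every survivor has $H_u\le9r_j^2+17r_j^2+2\eta\le34r_j^2$, and hence $H_{u'}\le69r_j^2$. By (12), truncating the list also retains $a(u')$. Inductively, $a(u')$ reaches its leaf. There the best-scoring action has $H_{u'}\le3\eta$, so it gives a $4\eta$-anchor together with its computed state.

**Step 5: Count the occupied cubes.** We have $n_j=\widetilde O(4^{(j_\ast-j)d_a})$ and $n_{j-1}\lesssim n_j$. Put $i=\min\{\ell,j_\ast\}$. Since $d_s\ge2d_a$, cells at levels up to $i$ make $\widetilde O(2^{id_s}4^{(j_\ast-i)d_a})$ evaluations.

Every deeper evaluation uses an action retained by its level-$i$ ancestor. Its state is within $O(2^{-i})$ of that ancestor's solution for the same action. Thus
$$4^{-\ell}M_\ell(Z)=\widetilde O\big(2^{i(d_s-2-2d_a)}4^{j_\ast d_a}\big)\le\widetilde O\big(2^{j_\ast(d_s-2)}\big),$$
where the last step uses $d_s\ge2d_a+2$. This is (11). ∎

## F Proof of Theorem 4.2

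We first turn separated points on the graph of $\Gamma$ into a sample lower bound. We then construct graphs with many such points.

**Step 1: Locate the optimal actions.** Use Lemma D.1, and let $a_0(s)$ minimize $Q_0^\star(s,\cdot)$. Comparing it with $\Gamma(s)$ in property 1 gives $|a_0(s)-\Gamma(s)|\le1/4$. Hence $a_0(s)\in[-\frac34,\frac34]^{d_a}$, and first-order optimality gives
$$\Gamma(s)=a_0(s)+\tfrac12\nabla_aR(s,a_0(s)).$$
The $9/8$-Lipschitz map $x\mapsto x+\frac12(0,\nabla_aR(x))$ therefore sends $(s,a_0(s))$ to $(s,\Gamma(s))$.

Suppose $s^1,\dots,s^n$ have first coordinate at least $1/2$, and the points $(s^j,\Gamma(s^j))$ are $r/2$-separated. Then the points $x^j=(s^j,a_0(s^j))$ are $r/3$-separated. Use them as the hidden points.

**Step 2: Show that a good policy distinguishes the instances.** At state $s^j$, write $a=a_0(s^j)+r\zeta$, and measure values in units of $\alpha h^2r^2$. By property 1, the baseline action gap is a function $g(\zeta)$ with
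$$|\zeta|^2\le g(\zeta)\le2|\zeta|^2.$$
By property 2, the action value in instance $j$ is a constant plus $g(\zeta)+\phi(0,\zeta)+O(r)$.

The last coordinate is an action coordinate, and $\partial_p\phi(0)\ne0$. There are therefore fixed $\zeta_\ast$ and $\beta,\rho>0$ such that
$$2|\zeta_\ast|^2+\phi(0,\zeta_\ast)\le\phi(0)-3\beta,\qquad\phi(0,\zeta)\ge\phi(0)-\beta\quad\text{for }|\zeta|\le\rho.$$
For small $r$, the action corresponding to $\zeta_\ast$ is feasible. Every action with $|\zeta|\le\rho$ then has gap at least $2\beta-O(r)\ge\beta$ in instance $j$. Every other action has gap at least $\rho^2$ in instance $0$.

A policy's loss at a state is at least the expected gap of its first action. The two losses of any policy at $s^j$ thus sum to at least $\alpha h^2r^2\min\{\beta,\rho^2\}$. By (6), there is a constant $c_1>0$ such that, for small $r$,
$$N_\pi(\varepsilon)\gtrsim\frac n{h^4r^2}\qquad\text{whenever }\varepsilon\le c_1h^2r^2.\tag{13}$$

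**Step 3: Construct a nearly space-filling graph for part (a).** Assume $d_a\ge d_s$. For a large even integer $K$, set
$$r=K^{-d_s},\qquad h=K^{-d_a}\le r.$$
Divide $[\frac12,1]^{d_s}$ into blocks of side $r$, and each block into tiles of side $h$. A block contains
$$(r/h)^{d_s}=r^{-(d_a-d_s)}$$
tiles. Label them bijectively by the points of $(r\mathbb Z\cap[-\frac12,\frac12))^{d_a-d_s}$, using the same pattern in every block. When $d_a=d_s$, the label is empty.

Fix a smooth $\chi:\mathbb R^{d_s}\to[0,1]$ that is supported in $(-\frac12,\frac12)^{d_s}$ and equals one on $[-\frac14,\frac14]^{d_s}$. On the tile with center $\sigma$ and label $y_\sigma$, define
$$\Gamma(\sigma+h\xi)=\chi(\xi)\,(\xi,y_\sigma),\qquad\xi\in[-\tfrac12,\tfrac12]^{d_s}.$$
Set $\Gamma=0$ elsewhere. This map satisfies the hypotheses of Lemma D.1 with $C_0$ independent of $K$.

In every tile, mark the states with $\xi\in r\mathbb Z^{d_s}\cap[-\frac14,\frac14]^{d_s}$. Their graph points are $r/2$-separated:

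- Within one tile, the first $d_s$ action coordinates differ by at least $r$.
- In tiles with different labels, the remaining action coordinates differ by at least $r$.
- In distinct tiles with the same label, the centers differ by a nonzero element of $r\mathbb Z^{d_s}$. The states therefore differ by at least $r-h/2\ge r/2$.

There are $n\asymp(hr)^{-d_s}$ marked states. Choose the largest even $K$ with $\varepsilon\le c_1(hr)^2=c_1K^{-2p}$. Then $(hr)^2\asymp\varepsilon$ and $r^2\asymp\varepsilon^{d_s/p}$. By (13),
$$N_\pi(\varepsilon)\gtrsim(hr)^{-d_s-4}\,r^2\asymp\varepsilon^{-2-d_s/2+d_s/p}=\varepsilon^{-1-d_s/2-d_a/p}.$$

**Step 4: Prove part (b).** Take $h=1$ and $\Gamma=0$, and mark an $r$-grid in $[\frac12,1]^{d_s}$. With $r\asymp\sqrt\varepsilon$, (13) gives the lower bound $r^{-d_s-2}\asymp\varepsilon^{-1-d_s/2}$. By (7), $c-\alpha|a|^2$ is convex. The same instances therefore prove the bound for $N_\pi^\kappa$ whenever $\kappa\le\kappa_0=2\alpha$.

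**Step 5: Prove part (c).** Take $h=r=1/K$ with $K$ even, tile $[\frac12,1]^{d_s}$ by cubes of side $h$, and set
$$\Gamma(\sigma+h\xi)=\chi(\xi)\,(\xi_1,\dots,\xi_{d_a}).$$
Mark the states with $\xi\in(r\mathbb Z^{d_a}\times\{0\})\cap[-\frac14,\frac14]^{d_s}$. Marked points in one tile have $r$-separated actions, and those in different tiles have $r/2$-separated states. Hence $n\asymp r^{-p}$. With $r^4\asymp\varepsilon$, (13) gives $N_\pi(\varepsilon)\gtrsim r^{-p-6}\asymp\varepsilon^{-(p+6)/4}$. ∎

## G The Role of the Two Assumptions

Theorem 4.2 of Anonymous (2026) proves an $\Omega(\varepsilon^{-2-d_s/2})$ policy lower bound for each fixed discount in $[0,1)$. Its instances have transitions $S'=s$ and Bernoulli costs with unknown convex means $f:\mathcal X\to[\frac14,\frac12]$ that share a Lipschitz bound $L_0\ge1$. These transitions satisfy Assumption 2.2, so affine dynamics alone give no improvement.

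A known cost alone gives none either. Take $c=|s_1|$ and $\beta=1/L_0$. From $x$, move to each of $\pm\beta e_1$ with probability $f(x)/2$, and otherwise to $0$. For convex $L$-Lipschitz $v$,
$$Pv=v(0)+D_vf,\qquad D_v=\tfrac12\{v(\beta e_1)+v(-\beta e_1)\}-v(0)\in[0,\beta L].$$
Thus $c+\gamma Pv$ is convex and $L$-Lipschitz, and the MDP is Bellman-convex. Since $V^\star-|s_1|$ is convex, $D_{V^\star}\ge\beta$.

An $\varepsilon$-optimal policy in this MDP is therefore $\varepsilon/(\gamma\beta)$-optimal for the zero-discount problem with mean cost $f$. One Bernoulli cost sample simulates one transition, so the lower bound $\Omega(\varepsilon^{-2-d_s/2})$ carries over.
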